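\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=2.2em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\Tree}{\operatorname{TreeSize}}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathbb T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Computational Limits on Overfitting in Data-Driven Configuration of Cutting Planes}
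\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform-convergence bounds for algorithm configuration protect against every
way of choosing a parameter from data, including ways that are too slow to run.
We ask how many training instances suffice for a tuner with limited time. For a
Chv\'atal--Gomory cut with $m$ shared multipliers and $b$-bit coefficients,
uniform convergence needs order $mb$ instances, even on one-variable programs
with random coefficients. Under the learning with errors assumption, we prove
that every polynomial-time tuner generalizes from $mn\,b^{1/2+\epsilon}$
instances on $n$-variable binary programs whose large coefficients have random
trailing bits. Lattice reduction shows that the exponent $1/2$ is optimal. For
time $2^{b^\beta}$, a subexponential form of the assumption gives the exact
exponent $(1+\beta)/2$. The proof replaces the random coefficients by
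indistinguishable ones from a generalized arithmetic progression of low rank.
The same method gives smoothed hardness for a single multiplier. In a nearly
optimal range of precisions, relative noise of order $1/n$ turns every balanced
knapsack equation into one that some cut refutes at the root, while efficiently
chosen multipliers leave a search tree of size $2^{\Omega(n)}$.
\end{abstract}

\section{Introduction}
A solver that has been tuned on past instances is useful only if its measured
performance carries over to new ones. Following Gupta and
Roughgarden~\cite{GR17}, data-driven algorithm design secures this by uniform
convergence. Once the sample size exceeds the pseudodimension, no configuration
looks much better on the sample than it really is. For cutting planes, the
pseudodimension depends on numerical precision. Balcan, Prasad, Sandholm, and
Vitercik~\cite{BPSV21} bound it by $O(m(b+\log(mn)))$ for one Chv\'atal--Gomory
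(CG) cut on programs with $m$ rows, $n$ variables, and $b$-bit coefficients.

Sharma~\cite{Sharma26} recently showed that a single multiplier shatters
$\Omega(b)$ one-variable programs, and that a small extension of the same
construction makes empirical optimization NP-hard. Together these facts suggest
a question. High capacity says that misleading configurations exist, and
hardness says that configurations with low training loss can be difficult to
find. \emph{Can an efficient tuner find the configurations that overfit?}

Let $f_u(I)\in[0,1]$ be the loss of configuration $u$ on instance $I$. For a
sample $S=(I_1,\dots,I_N)$ drawn independently from $\D$, write
\[
L(u)=\E_{I\sim\D}f_u(I),\qquad
\widehat L_S(u)=\frac1N\sum_{t=1}^Nf_u(I_t).
\]
A \emph{tuner} is any procedure that maps $S$ to a rational configuration
$\widehat u$. It may know $\D$ and read every bit of the sample. Empirical risk
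minimization (ERM) is the tuner that minimizes $\widehat L_S$. We look for the
sample size beyond which $\widehat L_S(\widehat u)\approx L(\widehat u)$ for all
tuners of a given running time.

Without a condition on $\D$, running time makes no difference. The shattering
parameters in~\cite{Sharma26} are given by an explicit formula. On the uniform
distribution over the shattered programs, a fast tuner can therefore succeed on
exactly the programs it has seen. We show that randomness in the low-order bits
changes the answer, although it does not reduce the sample size needed for
uniform convergence.

\paragraph{From pseudorandom integers to generalization.}
Suppose that every coefficient were a small integer combination of $R$ fixed
numbers $g_1,\dots,g_R$. The rounding done by a multiplier $\theta$ would then
be governed by the $R$ phases $\theta g_i\bmod1$, whatever the size of the
$g_i$. Random $b$-bit integers have no such structure with $R$ much below $b$.
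Under the learning with errors (LWE) assumption, however, they cannot be
distinguished from integers that have it with $R=b^{1/2+\epsilon}$. Overfitting
can be detected on held-out data, so a tuner that overfits would be a
distinguisher.

\paragraph{Main results.}
\begin{enumerate}[label=\textbf{R\arabic*.},itemsep=3pt]
\item \textbf{Efficient tuners generalize early.}
On distributions with random trailing bits, every polynomial-time tuner obeys
the generalization bound of a class of dimension $mn\,b^{1/2+\epsilon}$. For
time $2^{b^\beta}$ the exponent of $b$ is $(1+\beta)/2+\epsilon$. This covers
tree size, the remaining root gap, and several rounds of cuts
(Theorem~\ref{thm:gen}).
\item \textbf{The exponents are optimal.}
On one such distribution of one-variable programs, lattice reduction overfits
at matching sample sizes. Exact ERM continues to overfit up to $\Omega(mb)$
instances. It returns a configuration with training loss $0$ and expected loss
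at least $0.8$, although expected loss $0.1$ is available
(Theorem~\ref{thm:attack}).
\item \textbf{Noise can make a single multiplier hard to tune.}
Perturb any balanced knapsack equation by relative noise of radius at least
$C_0/n$. If $3n\log n\le b\le n^{2-\epsilon}$, the best multiplier gives a
one-node tree, and efficiently chosen multipliers give $2^{\Omega(n)}$ nodes.
The statement fails for $b\ge n^2$ and for radius $1/(3n)$
(Theorem~\ref{thm:eq}). A variant for inequalities gives a negative answer to
the question of smoothed ERM with a fixed number of multipliers, left open
in~\cite{Sharma26} (Corollary~\ref{cor:knap}).
\end{enumerate}
The limits on tuners are conditional on LWE. The existence statements and
algorithms are unconditional.

\paragraph{Time and sample size.}
Table~\ref{tab:main} summarizes R1 and R2. For one multiplier, the best of $T$
candidates fixed in advance generalizes from $O(\log T)$ instances, and an
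unrestricted tuner needs order $b$. The critical sample size for arbitrary
time-$T$ computation is the geometric mean $\sqrt{b\log T}$, up to a factor
$b^\epsilon$.

\begin{table}[htbp]\centering\small
\caption{Sample sizes at constant accuracy for one CG cut, on noisy
distributions with a fixed number of variables and a fixed number of
adversarial leading bits.}\label{tab:main}
\begin{tabular}{@{}llll@{}}\toprule
Running time & Some tuner overfits at & Every tuner generalizes at & Basis of upper bound\\\midrule
Polynomial & $m\sqrt b/2$ & $m\,b^{1/2+\epsilon}$ & LWE\\
$2^{b^\beta}$, $0<\beta<1$ & $m\,b^{(1+\beta)/2}/\log b$ & $m\,b^{(1+\beta)/2+\epsilon}$ & Subexponential LWE\\
Unbounded & $mb/100$ & $O(mb)$ & \cite{BPSV21}\\\bottomrule
\end{tabular}
\end{table}

Logarithms are binary. We write $\{x\}$ for the fractional part of $x$ and
$\tn x$ for its distance to $\Z$. Statements are asymptotic in $b$, and all
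other size parameters, including $N$, are at most $\poly(b)$. A quantity is
\emph{negligible} if it is $b^{-\omega(1)}$.

\section{Generalization of time-bounded tuners}\label{sec:gen}
\paragraph{Shared multipliers and solver losses.}
An instance is a program $\max\{c^\top x:Ax\le h,\ x\in\{0,1\}^n\}$ with $m$ rows
and integer data. As in~\cite{Sharma26}, the bounds $0\le x\le1$ belong to every
relaxation but receive no multipliers. A configuration specifies $W$ successive
cuts~\cite{BPSV21}. It is a tuple $u=(u^1,\dots,u^W)$ with
$u^w\in[0,1]^{m+w-1}$. Cut $w$ combines the current rows of $[A\mid h]$ with
weights $u^w$, rounds each entry down, and becomes row $m+w$. For $W=1$ it is
$\lfloor u^\top A\rfloor x\le\lfloor u^\top h\rfloor$.

The solver then runs LP-based branch-and-bound with no presolve or further
cuts. It takes the lexicographically first optimal vertex of each node LP,
branches on the first fractional variable, and creates both children. Nodes are
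processed by best bound, with ties resolved in order of creation. The loss is
either the capped tree size or the remaining root gap,
\[
f_u(I)=\frac{\min\{\Tree_u(I),\kappa\}-1}{\kappa-1}
\qquad\text{or}\qquad
f_u(I)=\frac{\mathrm{LP}_u(I)-\mathrm{IP}(I)}{\mathrm{LP}(I)-\mathrm{IP}(I)}.
\]
Here $2\le\kappa\le\poly(b)$, and $\mathrm{LP}_u$ is the root bound after the
cuts. For the second loss we require that, on the support of $\D$, the program
is feasible, the denominator is positive, and $\mathrm{IP}(I)$ is computable in
polynomial time. The last condition is automatic for $n=O(\log b)$.

\begin{definition}[Noisy distributions]\label{def:noisy}
A distribution is $(b,\ell)$-\emph{noisy} if it has a polynomial-time sampler
of the following form. The sampler first chooses, by any random process, an
expression
\[
t_0+t_*2^b+\sum_it_i\xi_i,\qquad |t_0|+|t_*|+\sum_i|t_i|\le2^\ell,
\]
with integer coefficients for each entry of $[A\mid h]$. It then draws the
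$\xi_i$ independently and uniformly from $\{0,\dots,2^b-1\}$. Finally it
chooses the objective in any way.
\end{definition}

The basic example is a coefficient whose leading bits are adversarial and whose
last $b$ bits are random. Zeros and small constants may be left unperturbed.
Different entries may share the same $\xi_i$, so a right-hand side can be a sum
of coefficients plus a small slack.

\paragraph{The hardness assumption.}
Let $\chi$ be a centered Gaussian of standard deviation $\sqrt r$, rounded to an
integer and conditioned on $[-r,r]$. Draw $B$ uniformly from
$\Z_{2^k}^{r\times r}$ and $s,e$ independently from $\chi^r$. Let $\Adv(r,k,T)$
be the largest advantage of a size-$T$ circuit in distinguishing
$(B,Bs+e\bmod2^k)$ from a uniform pair. In all hardness statements, the time of
a tuner means its size as a randomized circuit.

\begin{assumption}[Learning with errors]\label{ass:lwe}\leavevmode
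\begin{enumerate}
\item[\textup{(P)}] For every $0<\alpha<1$, we have
$\Adv(r,\lceil r^\alpha\rceil,\poly(r))=r^{-\omega(1)}$.
\item[\textup{(S)}] For all $\alpha,\gamma>0$ with $\alpha+\gamma<1$, we have
$\Adv(r,\lceil r^\alpha\rceil,2^{r^\gamma})=r^{-\omega(1)}$.
\end{enumerate}
\end{assumption}

Part (P) is the usual LWE assumption with subexponential modulus. Part (S) says
that the tradeoff given by block lattice reduction cannot be improved by a
polynomial factor in the exponent. Each follows from the corresponding
worst-case hardness, for quantum circuits, of approximating shortest independent
lattice vectors within $2^{r^\alpha}\poly(r)$~\cite{Regev09,ACPS09,PRS17}.

\begin{theorem}[Generalization under a time bound]\label{thm:gen}
Let $\D$ be $(b,\ell)$-noisy, let $\ell,W\le b^{o(1)}$, and fix $\epsilon>0$.
Under Assumption~\ref{ass:lwe}\textup{(P)}, the output of every polynomial-time
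tuner satisfies
\[
\bigl|L(\widehat u)-\widehat L_S(\widehat u)\bigr|
\le C\sqrt{\frac{mn\,b^{1/2+\epsilon}+\log(2/\delta)}{N}}
\]
with probability at least $1-\delta-b^{-\omega(1)}$, for any $\delta\in(0,1)$
and an absolute constant $C$. Under \textup{(S)}, the same holds for tuners of
time $2^{b^\beta}$, for fixed $0<\beta<1$, with $b^{(1+\beta)/2+\epsilon}$ in
place of $b^{1/2+\epsilon}$.
\end{theorem}

This improves on the uniform-convergence bound whenever
$n\le b^{1/2-2\epsilon}$. The proof uses one cryptographic lemma and one
combinatorial lemma.

\begin{lemma}[A pseudorandom progression]\label{lem:prog}
Let $rk\ge b$. To each $B\in\Z_{2^k}^{r\times r}$ one can associate a vector
$g\in\Z^{2r+1}$, with $1$ and $2^b$ among its entries, and a distribution
$\nu_B$ on $\{0,\dots,2^b-1\}$ such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every point in the support of $\nu_B$ equals $\ip gy$ for an integer
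vector $y$ with $\|y\|_1\le4r^3$.
\item For one uniform $B$, a size-$T$ circuit distinguishes $Q$ independent
draws from $\nu_B$ from $Q$ independent uniform integers with advantage at most
$Q\cdot\Adv(r,k,T+Q\poly(r,k))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose integers $0=b_0\le b_1\le\dots\le b_r=b$ with increments at most $k$, and
put $p_i=2^{b_i-b_{i-1}}$. Read $v\in\Z_{2^k}^r$ as a string of digits,
\[
\Phi(v)=\sum_{i=1}^r2^{b_{i-1}}(v_i\bmod p_i).
\]
Each $p_i$ divides $2^k$, so $\Phi$ maps a uniform vector to a uniform $b$-bit
integer. Let $\nu_B$ be the law of $\Phi(Bs+e)$ for fresh $s,e$. Anyone who
knows $B$ can sample $\nu_B$. Replacing the $Q$ draws by uniform ones, one at a
time, proves (ii).

For (i), let $B'_{ij}\in[0,p_i)$ be the residue of $B_{ij}$ modulo $p_i$. The
$i$th digit is $\sum_jB'_{ij}s_j+e_i-p_iz_i$ for an integer $z_i$ with
$|z_i|\le r^2+r$. Hence
\[
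\Phi(Bs+e)=\sum_{j=1}^rs_j\Bigl(\sum_{i=1}^r2^{b_{i-1}}B'_{ij}\Bigr)
+\sum_{i=1}^re_i2^{b_{i-1}}-\sum_{i=1}^rz_i2^{b_i}.
\]
Let $g$ consist of the $r$ bracketed sums and $2^{b_0},\dots,2^{b_r}$. The
coefficients have total absolute value at most $r^2+r^2+r(r^2+r)\le4r^3$.
\end{proof}

The representation in (i) is an exact identity over the integers. This is
needed because changing a coefficient by one can change how it is rounded.

\begin{lemma}[Pseudodimension on a progression]\label{lem:pdim}
Fix $g\in\Z^R$ and $Y\ge2$. Consider the instances in which every entry of
$[A\mid h]$ equals $\ip gy$ for some $y\in\Z^R$ with $\|y\|_1\le Y$. On these
instances, either loss class has pseudodimension
\[
O\Bigl(W(mR+W)\bigl(n\log(m+W)+W+\log(RY)\bigr)\Bigr),
\]
regardless of the magnitude of $g$.
\end{lemma}
\begin{proof}[Proof idea, completed in Appendix~\ref{app:pdim}]
For one row, split $\theta g$ into its integer part $K$ and fractional part
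$\phi$. Then
$\lfloor\theta\ip gy\rfloor=\ip Ky+\lfloor\ip\phi y\rfloor$. The second term is
small, and few patterns of such terms occur as $\phi$ varies. The first term is
large but linear in $K$. We treat $K$ as a free real vector and count the sign
patterns of the polynomials that control the solver.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Put $\beta=0$ in the polynomial-time case, and assume without loss of
generality that $\epsilon<1-\beta$. Set
\[
r=\lceil b^{(1+\beta+\epsilon)/2}\rceil,\qquad
\alpha=\frac{1-\beta-\epsilon}{1+\beta+\epsilon},\qquad
\gamma=\frac{2\beta+\epsilon}{1+\beta+\epsilon},\qquad k=\lceil r^\alpha\rceil.
\]
Then $rk\ge b$, $\alpha+\gamma<1$, and $r^\gamma\ge b^{\beta+\epsilon/2}$.

Let $\D_B$ be obtained from the sampler of $\D$ by drawing every $\xi_i$ from
$\nu_B$. Its support is contained in that of $\D$. By Lemma~\ref{lem:prog}(i),
it satisfies the hypothesis of Lemma~\ref{lem:pdim} with $R=2r+1$ and
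$Y=4r^32^\ell$. The pseudodimension on this support is therefore at most
$mnr\,b^{o(1)}\le d:=mn\,b^{(1+\beta)/2+\epsilon}$.

A $[0,1]$-valued class of pseudodimension at most $d$ has all its empirical
means within $O(\sqrt{(d+\log(2/\delta))/N})$ of their expectations, except with
probability $\delta/4$~\cite{LLS01}. Let $\eta$ be a rational number of this
order, with a sufficiently large constant. Consider the test that takes two
samples $S,S'$ of size $N$, runs the tuner on $S$, and accepts if
\[
|\widehat L_S(\widehat u)-\widehat L_{S'}(\widehat u)|>2\eta.
\]
If both samples come from $\D_B$, the test accepts with probability at most
$\delta/2$, for every $B$.

For a tuner of time $T$, the sampler and the test together form a circuit of
size $\poly(T,b)$ whose inputs are $\poly(b)$ integers $\xi_i$. This size is
$\poly(r)$ in case (P) and $2^{o(r^\gamma)}$ in case (S). By
Lemma~\ref{lem:prog}(ii), the test accepts samples from $\D$ with probability at
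most $\delta/2+b^{-\omega(1)}$. For such samples, $S'$ is independent of
$\widehat u$. Hoeffding's inequality gives
$|\widehat L_{S'}(\widehat u)-L(\widehat u)|\le\eta$ except with probability
$\delta/2$. Outside these two events the error is at most $3\eta$.
\end{proof}

\section{Overfitting by lattice reduction and by exact ERM}\label{sec:attack}
The matching lower bounds use the two one-variable gadgets of~\cite{Sharma26},
with a random coefficient in one of them. An instance of $\D^*$ has one nonzero
row, in a uniformly random position $i\in[m]$. It is
\[
\begin{array}{ll}
\max\{x:10x\le9\}&\text{with probability }1/10,\\[2pt]
\max\{-x:-ax\le-(a-9)\}&\text{with probability }9/10,
\end{array}
\]
where $x\in\{0,1\}$ and $a$ is uniform on $\{2^b,\dots,2^{b+1}-1\}$. This
distribution is $(b,4)$-noisy. We use one cut and the tree-size loss with
$\kappa=3$. The loss is $0$ if the cut makes the root solution integral and $1$
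otherwise. Say that $u$ \emph{overfits} $S$ if $\widehat L_S(u)=0$ and
$L(u)\ge0.8$.

\begin{theorem}[Matching overfitting algorithms]\label{thm:attack}
For $\D^*$ we have $\min_uL(u)=0.1$. Each of the following holds with
probability $1-o(1)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $N\le m\sqrt b/2$, a polynomial-time algorithm finds a configuration
that overfits.
\item For fixed $0<\beta<1$, if $N\le m\,b^{(1+\beta)/2}/\log b$, an algorithm
finds one in time $2^{b^\beta}$.
\item If $N\le mb/100$, one exists. If also $N/m\to\infty$, then every empirical
minimizer overfits.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea, completed in Appendix~\ref{app:approx}]
The first gadget has loss zero exactly for $u_i\in[1/10,1/9)$. On this interval
the second gadget fails with probability $9u_i+o(1)$, but succeeds whenever
$au_i$ lies just below an integer. Fitting $q$ such coefficients at once is a
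closest-vector problem in dimension $q$, with a margin of about $2^{b/q}$.
Polynomial-time lattice reduction loses a factor $2^{q/2}$, so it succeeds up to
$q\approx\sqrt b$.
\end{proof}

\begin{corollary}[Average-case hardness of scalar ERM]\label{cor:erm}
Let $m=1$ and $b^{1/2+\epsilon}\le N\le b/100$, and assume \textup{(P)}. With
probability $1-o(1)$, a sample from $\D^*$ has optimal empirical loss $0$, while
any given polynomial-time tuner has empirical loss at least $0.1-o(1)$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:attack}(iii). Theorem~\ref{thm:gen}, applied
with $\epsilon/2$ and $\delta=1/b$, gives
$\widehat L_S(\widehat u)\ge L(\widehat u)-o(1)\ge0.1-o(1)$.
\end{proof}

In this range the intractability of ERM protects the user. Every exact minimizer
fails on at least four fifths of future instances, and the training loss of an
efficient tuner is an accurate forecast.

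\begin{remark}[Some hardness assumption is necessary]
On a sample from $\D^*$, the empirical loss is constant between rational
breakpoints of polynomial bit length. If $\mathsf P=\mathsf{NP}$, exact ERM is a
polynomial-time tuner, and Theorem~\ref{thm:attack}(iii) contradicts the
conclusion of Theorem~\ref{thm:gen}.
\end{remark}

\section{Perturbations that make tuning hard}\label{sec:smooth}
In $\D^*$ the right-hand side moves with the coefficient. When the two receive
independent relative noise, tree-size ERM for a scalar multiplier on
one-variable rows takes expected polynomial time~\cite{Sharma26}. We now show
that this tractability does not extend to a row with many variables.

A \emph{balanced equation} is a constraint $\bar w^\top x=\bar h$ on
$x\in\{0,1\}^n$, with integers $\bar w_j\in[2^b,2^{b+1}]$ and
$\frac13\sum_j\bar w_j\le\bar h\le\frac23\sum_j\bar w_j$. Its
\emph{$\rho$-perturbation} $w^\top x=h$ replaces each of the $n+1$ numbers $z$,
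independently, by a uniform integer in $[(1-\rho)z,(1+\rho)z]$. On the
hyperplane $w^\top x=h$, the CG cut with multiplier $\theta$ is equivalent to
\begin{equation}\label{eq:frac}
\sum_{j=1}^n\{\theta w_j\}\,x_j\ge\{\theta h\}.
\end{equation}

\begin{theorem}[Smoothed hardness around every balanced equation]\label{thm:eq}
There is an absolute constant $C_0$ such that the following hold for the
$\rho$-perturbation of any balanced equation with $C_0/n\le\rho\le1/10$,
$b\ge3n\log n$, and $n$ sufficiently large.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With probability at least $1-2^{-n}$, some $\theta\in[0,1)$ makes the root
LP infeasible, giving a one-node tree. If $b\ge n^2$, such a multiplier is found
in polynomial time.
\item Let $b\le n^{2-\epsilon}$ for a fixed $\epsilon>0$, and assume
\textup{(P)}. Suppose a polynomial-time tuner sees the perturbed equation and
returns a list of multipliers. Except with negligible probability,
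branch-and-bound with all of their cuts generates at least $2^{n/2000}$ nodes,
under every variable-branching and node-selection rule.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea, completed in Appendix~\ref{app:eq}]
Inequality~\eqref{eq:frac} can prune a shallow node only if nearly all the
numbers $\{\theta w_j\}$ are tiny. Regard the $n$ weights as a training sample.
A multiplier that makes these numbers tiny has overfitted them, and
Lemma~\ref{lem:prog} rules this out once $n$ is well above $\sqrt b$.
Multipliers too small to resolve the noise are handled directly.
\end{proof}

\begin{remark}[The noise threshold]\label{rem:noise}
Let $n\ge3$ be odd, and take the scaled Jeroslow equation~\cite{Jeroslow74} with
$\bar w_j=2^b$ and $\bar h=n2^{b-1}$. If $\rho\le1/(3n)$, then
$(1+\rho)/(1-\rho)<1+1/n$. For every perturbation, the fixed multiplier
$2^{-b}/(1-\rho)$ then yields $\sum_jx_j\le(n-1)/2$, which makes the LP
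infeasible. Thus the order $1/n$ in Theorem~\ref{thm:eq} is optimal, and
increasing the noise turns this easy tuning problem into a hard one.
\end{remark}

The difficulty persists for a feasible program with one inequality, where the
objective is perturbed as well.

\begin{corollary}[Smoothed root-gap ERM]\label{cor:knap}
Consider a knapsack with $2n$ items of weight $2^b$ and capacity $5n2^{b-2}$.
The first $n$ profits are $2^{b+1}$ and the others are $2^b$. Perturb all
weights, profits, and the capacity independently with $\rho=1/10$. Let
$6n\log(2n)\le b\le n^{2-\epsilon}$, and assume \textup{(P)}. Except with
negligible probability, some multiplier improves the root bound, and the
multiplier of a given polynomial-time tuner does not. Hence no polynomial-time
algorithm solves smoothed root-gap ERM for one multiplier, or approximates the
gap closed within any finite factor.
\end{corollary}
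The improvement in this corollary may be exponentially small, so it does not
give additive hardness.

\section{Related work}
\paragraph{Sample complexity of learning to cut.}
Balcan et al.~\cite{BPSV21} introduced the shared-multiplier model and proved
uniform convergence for single cuts and for rounds of cuts. Their later
structural analysis~\cite{BPSV22} shows that the search tree is constant on
semialgebraic regions of the cut coefficients. Lemma~\ref{lem:solver} is a
simple binary-variable version of that fact. Khalife and Lodi~\cite{KL25} give
lower bounds for learning instance-dependent cuts. None of these bounds depends
on the running time of the tuner. Sharma~\cite{Sharma26} proves worst-case
hardness for a scalar batch policy and hardness under relative noise for a
growing number of multipliers. That reduction works by surviving the noise,
whereas the hardness in Theorem~\ref{thm:eq} comes from the noise itself.

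\paragraph{Computation and generalization.}
Computational limits are known to increase the number of samples needed for
learning~\cite{DGR00,BKST25} and the number of model parameters~\cite{GJMMW22}.
Those results concern the best efficient learner, and ours concerns the worst.
Nissim et al.~\cite{NSSSU18} consider generalization against computationally
bounded analysts who see the output of a mechanism. Our tuner sees the raw
sample. The requirement that a rare configuration exist but be hard to find is
also close in spirit to correlation intractability~\cite{CGH04}. We know of no
earlier matching tradeoff between time and overfitting for an established
algorithm family.

\paragraph{Lattice methods.}
Replacing a uniform object by a pseudorandom one of low information content is
the lossy-mode technique of lattice cryptography~\cite{GKPV10,MP13}.
Lemma~\ref{lem:prog} adapts the short-secret version used by Micciancio and
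Peikert~\cite{MP13}. Passing between vectors and integers through digits and
carries is familiar from work on subset sum~\cite{IN96,LPS10}. Vafa and
Vaikuntanathan~\cite{VV25} derive average-case hardness of number partitioning
and perceptron problems from worst-case lattice assumptions.
Del Pia~\cite{DelPia26} proves lattice-based hardness of $0/1$ programming over
polytopes of Chv\'atal rank one.

Our algorithms follow the analysis of low-density subset sum by Lagarias and
Odlyzko~\cite{LO85}. The scales $n\log n$ and $n^2$ in Theorem~\ref{thm:eq}(i)
are those of the certificates of Furst and Kannan~\cite{FK89}, and that part is
an adaptation to CG cuts. For uniformly random weights, the difficulty of
finding a one-node refutation would follow at once from assuming that subset
sum is pseudorandom~\cite{IN96}. Part (ii) starts from LWE, applies around
every balanced equation, and obtains exponential trees from a polynomial-time
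assumption.

\section{Research directions}
\paragraph{Is the dependence on the number of variables necessary?}
The factor $n$ in Theorem~\ref{thm:gen} comes from counting LP bases, and our
lower bounds have $n=1$. Removing it would extend the improvement to programs
with more than $\sqrt b$ variables.

\paragraph{What happens at small error?}
The bounds match at constant accuracy. For one multiplier and $N\gg\sqrt b$,
Theorem~\ref{thm:gen} still permits an error of about $(\sqrt b/N)^{1/2}$. We do
not know an efficient tuner that attains it.

\paragraph{Which other families resist efficient overfitting?}
Our argument uses the additive structure of rounding. The capacity constructions
for gradient descent in~\cite{Sharma26} use expanding nonlinear maps, and a
computational bound for their perturbed versions would need a different
replacement for Lemma~\ref{lem:prog}.

\appendix
\section{Pseudodimension on a progression}\label{app:pdim}
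We use the fact that $J\ge1$ real polynomials of degree at most $\Delta\ge1$ in
$D$ variables realize at most $(CJ\Delta)^D$ sign vectors in $\{-,0,+\}^J$, for
an absolute constant $C$~\cite{Warren68,PR93}.

\begin{lemma}[Polynomial description of the solver]\label{lem:solver}
Fix an instance and a threshold $\tau$, and regard the $W$ appended rows as a
real matrix $Z$. There are $2^{O(n\log(m+W))}$ polynomials in $Z$, of degree at
most $2n$, whose signs determine whether the loss is at least $\tau$.
\end{lemma}
\begin{proof}
The root polytope has $2n+m+W$ constraints. Branching fixes variables at their
bounds, so each node region is a face of the root polytope. Every vertex used by
the solver thus solves one of
\[
\binom{2n+m+W}n\le\bigl(e(m+W+2)\bigr)^n
\]
square linear systems. By Cramer's rule, the coordinates of each solution are
ratios of polynomials in $Z$ of degree at most $n$, with a common denominator.

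Record which systems are nonsingular, which solutions satisfy each constraint,
and which coordinates equal $0$ or $1$. For each pair of solutions, record the
order of their objective values and of each coordinate. These data determine the
solution of every node LP and every decision of the solver. For the root-gap
loss, also compare each objective value with the constant
$\mathrm{IP}+\tau(\mathrm{LP}-\mathrm{IP})$. Given the signs of the
denominators, each comparison is the sign of a polynomial of degree at most
$2n$. The number of comparisons is as stated.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pdim}]
Fix $N$ instances and a threshold for each. Let $j$ range over all $N(n+1)$
columns of their matrices $[A\mid h]$. Concatenate the representations of the
$m$ entries of column $j$ into $y_j^0\in\Z^{mR}$, so that $\|y_j^0\|_1\le mY$.

We maintain the following invariant. After $w$ cuts there are vectors
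$y_j^w\in\Z^{mR+w}$ with $\|y_j^w\|_1\le2^wmY$, and integer vectors
$G_1,\dots,G_{m+w}$ depending only on $g$ and $u$, such that row $i$ of column
$j$ equals $\ip{G_i}{y_j^w}$. For $w=0$, let $G_i$ contain $g$ in block $i$ and
zeros elsewhere. For the next cut, write
\[
\sum_iu_i^wG_i=K^w+\phi^w,\qquad
K^w\in\Z^{mR+w-1},\quad\phi^w\in[0,1)^{mR+w-1}.
\]
The new entry in column $j$ is
\begin{equation}\label{eq:carry}
\ip{K^w}{y_j^{w-1}}+z_j^w,\qquad\text{where}\quad
z_j^w=\lfloor\ip{\phi^w}{y_j^{w-1}}\rfloor.
\end{equation}
Call $z_j^w$ a \emph{carry}. It satisfies $|z_j^w|\le\|y_j^{w-1}\|_1$. Set
$y_j^w=(y_j^{w-1},z_j^w)$ and $G_{m+w}=(K^w,1)$, and append a zero to each
earlier $G_i$. This restores the invariant.

Put $D=mR+W$. Once the carries of the first $w-1$ cuts are fixed, so are the
vectors $y_j^{w-1}$. The carries of cut $w$ are then determined by the position
of $\phi^w$ relative to $O(Nn2^WmY)$ hyperplanes in dimension at most $D$. Hence
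at most $(C'Nn2^WmY)^{DW}$ complete carry patterns occur as $u$ varies.

Fix one pattern. By~\eqref{eq:carry}, all cuts in all $N$ instances are fixed
affine functions of $(K^1,\dots,K^W)$, which has at most $DW$ coordinates. Let
these coordinates range over $\R$. By Lemma~\ref{lem:solver}, the comparisons of
the $N$ losses with their thresholds take at most
$(N2^{O(n\log(m+W))})^{DW}$ joint values. If the instances are shattered, then
\[
2^N\le\bigl(N\,2^{O(\Lambda)}\bigr)^{2DW},\qquad
\Lambda=n\log(m+W)+W+\log Y.
\]
This gives $N=O(DW(\Lambda+\log(DW)))$. Since
$\log(DW)=O(\log R+\log(m+W))$, the lemma follows.
\end{proof}

\section{Simultaneous approximation of random integers}\label{app:approx}
\subsection{Approximation by lattice reduction}
We use three facts about a lattice $\mathcal L$ of rank $q$. First, the covering
radius of its dual is at most $q/(2\lambda_1(\mathcal L))$, where $\lambda_1$ is
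the length of a shortest nonzero vector~\cite{Banaszczyk93}. Second, the closest
vector problem (CVP) can be approximated within $2^{q/2}$ in polynomial
time~\cite{Babai86}. Third, for $2\le\sigma\le q$, it can be approximated within
$q^{O(1)}\sigma^{O(q/\sigma)}$ in randomized time $2^{O(\sigma)}$ times a
polynomial. The last statement combines block reduction~\cite{Schnorr87,AKS01}
with Kannan's reduction from closest to shortest vectors~\cite{Kannan87,DH11}.

\begin{lemma}[Prescribing fractional parts]\label{lem:kron}
Let $v_0\ne0$ be a fixed integer, and let $v_1,\dots,v_q$ be independent random
integers whose point probabilities are at most $1/M$. With probability at least
$1-2^{-q}$, the following holds. For every rational $t=(t_0,\dots,t_q)$, one call
to a $\Gamma$-approximate CVP algorithm in rank $q$ yields a rational
$\theta\in[0,1)$ with
\[
\tn{\theta v_j-t_j}\le3q\Gamma M^{-1/(q+1)}\qquad(0\le j\le q).
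\]
In particular, such a $\theta$ exists with $\Gamma=1$.
\end{lemma}
\begin{proof}
Let $\mathcal L=\Z^{q+1}\cap v^\perp$ and $U=M^{1/(q+1)}/6$. A fixed nonzero
integer vector $z$ belongs to $\mathcal L$ with probability at most $1/M$.
Indeed, membership requires $z_j\ne0$ for some $j\ge1$, and then the other
entries of $v$ determine $v_j$. There are at most $(3U)^{q+1}=M2^{-q-1}$ nonzero
integer vectors of length at most $U$. Thus $\lambda_1(\mathcal L)>U$ with the
stated probability.

The dual of $\mathcal L$ is $P\Z^{q+1}$, where $P$ projects orthogonally onto
$v^\perp$. Its covering radius is at most $q/(2U)$. The CVP algorithm therefore
gives $\pi\in\Z^{q+1}$ with $\|P(t+\pi)\|_2\le\Gamma q/(2U)$. For
$\theta=\ip{t+\pi}v/\|v\|_2^2$ we have $t+\pi-\theta v=P(t+\pi)$. Reducing
$\theta$ modulo $1$ proves the claim.
\end{proof}

\subsection{Existence for linearly many coefficients}
Exact CVP in Lemma~\ref{lem:kron} handles order $b/\log b$ coefficients. A
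second-moment argument removes the logarithm. Recall that if $a$ is uniform on
$M$ consecutive integers, then
\begin{equation}\label{eq:geom}
|\E e^{2\pi\mathrm iax}|\le\frac1{2M\tn x}.
\end{equation}

\begin{lemma}\label{lem:second}
Let $a_1,\dots,a_q$ be independent and uniform on $M=2^b$ consecutive integers,
with $q=\lceil b/50\rceil$. With probability $1-2^{-\Omega(b)}$, some $\theta$
satisfies
\begin{equation}\label{eq:window}
0.1\le\theta\le0.105\qquad\text{and}\qquad
\lceil a_j\theta\rceil-a_j\theta\le0.05\quad\text{for all }j.
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi$ be the $1$-periodic tent function of height $40$ supported on
$[-0.05,0]$. Its mean is $1$, and its Fourier coefficients satisfy
$|\widehat\psi(t)|=O(t^{-2})$ for $t\ne0$. Put
$X=\E_\theta\prod_j\psi(a_j\theta)$, with $\theta$ uniform on $[0.1,0.105]$. It
suffices to show $X>0$. Write $\mu(\theta)=\E_a\psi(a\theta)$ and
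$\mu(\theta,\theta')=\E_a\psi(a\theta)\psi(a\theta')$. For an independent copy
$\theta'$,
\[
\Pr[X=0]\le\E(X-1)^2
=\E_{\theta,\theta'}\bigl[\mu(\theta,\theta')^q-\mu(\theta)^q-\mu(\theta')^q+1\bigr].
\]
Call $(\theta,\theta')$ \emph{generic} if
$\tn{t\theta+t'\theta'}\ge M^{-1/2}$ for all integer pairs $(t,t')\ne(0,0)$ with
$|t|,|t'|\le M^{1/8}$. Each pair violates this with probability $O(M^{-1/2})$,
so the nongeneric probability is $O(M^{-1/4})$.

For a generic pair, expand the three expectations in Fourier series. The nonzero
frequencies up to $M^{1/8}$ contribute $O(M^{-1/2})$ by~\eqref{eq:geom}, and the
remaining ones contribute $O(M^{-1/8})$. All three are therefore
$1+O(M^{-1/8})$. For other pairs we use $0\le\psi\le40$. Since $40^2<2^{11}$,
\[
\Pr[X=0]=O\bigl(qM^{-1/8}+40^{2q}M^{-1/4}\bigr)=2^{-\Omega(b)}.\qedhere
\]
\end{proof}

\subsection{Full proof of the overfitting theorem}
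\begin{proof}[Proof of Theorem~\ref{thm:attack}]
\emph{Expected loss.} Consider a row with multiplier $\theta$. The first gadget
receives the cut $\lfloor10\theta\rfloor x\le\lfloor9\theta\rfloor$. Its root is
integral exactly when this forces $x=0$, that is, for
$\theta\in J:=[1/10,1/9)$. The second gadget receives
$\lceil a\theta\rceil x\ge\lceil(a-9)\theta\rceil$. For $\theta>0$, its root is
integral exactly when the two ceilings agree. If $0<\theta\le1/9$, its loss thus
equals $\lceil a\theta\rceil-\lceil(a-9)\theta\rceil$.

Summing over the $2^b$ values of $a$ telescopes to nine terms of the form
$\lceil x+2^b\theta\rceil-\lceil x\rceil$. The mean loss of the second gadget is
therefore within $9\cdot2^{-b}$ of $9\theta$. A row with $\theta\in J$ has
expected loss at least $0.81-o(1)$. A row with $\theta\notin J$ has expected
loss at least $0.1$, with equality at $\theta=2^{-b-1}$. Hence $\min L=0.1$.

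\emph{Fitting the sample.} A multiplier satisfying~\eqref{eq:window} lies in $J$.
It also has loss zero on each coefficient $a_j$, because
\[
(a_j-9)\theta\ge\lceil a_j\theta\rceil-0.05-0.945>\lceil a_j\theta\rceil-1.
\]
It is enough to find such a multiplier for each row. In the three cases, take
\[
q=\lceil\sqrt b\,\rceil,\qquad q=\lceil2b^{(1+\beta)/2}/\log b\rceil,\qquad
q=\lceil b/50\rceil.
\]
Since $N\le mq/2$, every row receives at most $q$ instances, except with
probability $me^{-q/6}$. Condition on the rows and gadget types, and add fresh
random coefficients until each row has exactly $q$.

For (i) and (ii), apply Lemma~\ref{lem:kron} with $v=(1,a_1,\dots,a_q)$,
$M=2^b$, and $t=(0.1025,-0.025,\dots,-0.025)$. An error of at most $0.0025$
gives~\eqref{eq:window}. In (i), $\Gamma=2^{q/2}$ and the error is
$2^{-\sqrt b/2+O(\log b)}$. In (ii), take block size
$\sigma=\lfloor c_0b^\beta\rfloor$, with $c_0$ small enough to meet the time
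bound. Then $\log\Gamma=O(b^{(1-\beta)/2})$, whereas
$b/(q+1)=\Omega(b^{(1-\beta)/2}\log b)$, so the error again tends to zero. For
existence in (iii), use Lemma~\ref{lem:second}. In all cases a union bound over
the $m\le\poly(b)$ rows applies.

\emph{Empirical minimizers.} In (iii), every minimizer has zero training loss.
It therefore has $u_i\in J$ for each row $i$ in which the first gadget appears.
The expected fraction of other rows is $(1-1/(10m))^N=o(1)$. By Markov's
inequality, with probability $1-o(1)$ every minimizer has
$L(u)\ge0.81-o(1)\ge0.8$.
\end{proof}

\section{Smoothed hardness for one multiplier}\label{app:eq}
Take $C_0=130000$ and $M=\lfloor\rho2^b\rfloor$. Each $w_j-\bar w_j$ is uniform
on the integers of an interval $[-M_j,M_j]$ with $M\le M_j\le2M+1$. Moreover
$M\ge2^b/n$ and $0.9\cdot2^b\le w_j\le2.2\cdot2^b$.

Call $\theta$ \emph{vacuous} if $\{\theta\}<2^{-b}/3$. Then
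$\{\theta w_j\}=\{\theta\}w_j$ for all $j$, so~\eqref{eq:frac} holds on the whole
hyperplane $w^\top x=h$. Call $\theta$ \emph{spread} if
\[
\sum_{j\notin F}\{\theta w_j\}\ge5
\qquad\text{for every }F\subseteq[n]\text{ with }|F|\le n/2000.
\]

\begin{lemma}[Multipliers available to an efficient tuner]\label{lem:spread}
Under the hypotheses of Theorem~\ref{thm:eq}\textup{(ii)}, let a polynomial-time
tuner receive $w$ and any data independent of $w$. Except with negligible
probability, every multiplier it returns is vacuous or spread.
\end{lemma}
\begin{proof}
We distinguish three ranges. Only the last uses the hardness assumption.

\emph{The range $\tn\theta<2^{-b}/3$.} If $\theta$ is not vacuous, it lies just
below an integer. Then $\{\theta w_j\}=1-\tn\theta w_j>1/4$ for every $j$, so
$\theta$ is spread.

\emph{The range $2^{-b}/3\le\tn\theta\le1/M$.} Sort the base weights and split
them into $\lfloor n/2\rfloor$ disjoint consecutive pairs. The gaps within pairs
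sum to at most $2^b$. At most $4\cdot2^b/M\le5n/C_0$ gaps exceed $M/4$, so at
least $n/4$ pairs $(i,j)$ have $|\bar w_i-\bar w_j|\le M/4$.

For such a pair, whenever $|w_j-\bar w_j|\le M/4$, every integer in
$w_j+[M/4,M/2]$ is a possible value of $w_i$. Hence
\[
\Pr\bigl[M/4\le w_i-w_j\le M/2\bigr]
\ge\frac{(M/2-1)(M/4-1)}{(4M+3)^2}\ge\frac1{200}.
\]
With probability $1-e^{-\Omega(n)}$, at least $n/1000$ pairs have a difference
in this interval. For each of them, and all $\theta$ in the present range,
\[
\{\theta w_i\}+\{\theta w_j\}\ge\tn{\theta(w_i-w_j)}
=\tn\theta\,(w_i-w_j)\ge\rho/13.
\]
At least $n/2000$ of these pairs avoid $F$. They contribute at least
$\rho n/26000\ge5$.

\emph{The range $\tn\theta>1/M$.} Let $w'$ be an independent perturbation of the
same base weights, and put
\[
\Psi_\theta(w)=\frac1n\sum_j\cos(2\pi\theta w_j).
\]
We first show that, except with negligible probability, every returned
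multiplier satisfies
\begin{equation}\label{eq:cos}
\Psi_\theta(w)-\Psi_\theta(w')\le1/6.
\end{equation}
Let $\ell=\lceil\log^2n\rceil$ and $b'=b-\ell$. Replace the last $b'$ bits of
each entry of $w$ and $w'$ by fresh uniform bits. This affects its distribution
only in the two incomplete blocks at the ends of its range. The total variation
distance is $O(n2^{b'}/M)=O(n^22^{-\ell})$, which is negligible.

Now draw those bits from the distribution $\nu_B$ of Lemma~\ref{lem:prog}
instead, with bit length $b'$, one common $B$, and
\[
r=\lceil n^{1-\epsilon/4}\rceil,\qquad k=\lceil r^\alpha\rceil,\qquad
\alpha=\frac{4-3\epsilon}{4-\epsilon}.
\]
We may assume $\epsilon<1$, so $0<\alpha<1$ and $rk\ge n^{2-\epsilon}\ge b'$.
Condition on $B$. Then $w_j=\ip g{y_j}$ and $w'_j=\ip g{y'_j}$, where the $2n$
integer vectors are independent, $y_j$ and $y'_j$ have the same law, and all have
$\ell_1$ norm at most $Y=2^{\ell+2}+4r^3$. With $\phi=\{\theta g\}$, the left
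side of~\eqref{eq:cos} equals
\[
\frac1n\sum_j\bigl(\cos(2\pi\ip\phi{y_j})-\cos(2\pi\ip\phi{y'_j})\bigr).
\]
For fixed $\phi$, Hoeffding's inequality bounds the probability that this exceeds
$1/10$ by $e^{-n/800}$. Rounding $\phi$ down to a grid of mesh $1/(1000Y)$
changes it by at most $4\pi/1000$. The grid has $(1000Y)^{2r+1}=e^{o(n)}$ points.
Thus, with probability $1-e^{-\Omega(n)}$, the left side of~\eqref{eq:cos} is at
most $1/8$ for all real $\theta$ at once. A polynomial-size circuit can run the
tuner and evaluate this quantity to within $0.01$ for each returned multiplier.
Lemma~\ref{lem:prog}(ii) and (P) therefore give~\eqref{eq:cos} for the original
distribution.

For that distribution, $w'$ is independent of the returned list. If
$\tn\theta>1/M$, then~\eqref{eq:geom} gives $\E\Psi_\theta(w')\le1/4$. By
Hoeffding's inequality and a union bound over the list,
$\Psi_\theta(w')\le1/3$ for all such returned $\theta$, except with negligible
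probability. Hence $\Psi_\theta(w)\le1/2$. Since $1-\cos(2\pi x)\le2\pi\{x\}$, we
obtain $\sum_j\{\theta w_j\}\ge n/(4\pi)$. Deleting $n/2000$ terms leaves more
than $5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
For (i), condition on $h$ and apply Lemma~\ref{lem:kron} with
$v=(h,w_1,\dots,w_n)$, $t_0=3/4$, and $t_j=1/(4n)$ for $j\ge1$. For
$b\ge3n\log n$ and $\Gamma=1$, the error is at most $n^{-2+o(1)}$. For $b\ge n^2$
and $\Gamma=2^{n/2}$, it is at most $2^{-n/2+O(\log n)}$. Both are below
$1/(4n)$, so
\[
\sum_j\{\theta w_j\}<\tfrac12<\{\theta h\}.
\]
No point of $[0,1]^n$ satisfies~\eqref{eq:frac}, and the root LP is infeasible.

For (ii), assume the conclusions of (i) and Lemma~\ref{lem:spread}. By (i) the
equation has no binary solution. There is never an incumbent, and every node
with a feasible LP must be branched. A node of depth at most $n/2000$ fixes a
set $F$ of at most that many variables. Give all other variables the value
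\[
\lambda=\frac{h-\sum_{j\in F}w_jx_j}{\sum_{j\notin F}w_j}.
\]
We have $0.27\le h/\sum_jw_j\le0.82$ and
$\sum_{j\in F}w_j\le0.002\sum_jw_j$, so $1/5\le\lambda\le1$. The resulting point
satisfies the equation and every vacuous cut. For a spread multiplier, the left
side of~\eqref{eq:frac} is at least $5\lambda\ge1$, so its cut is satisfied as
well. Every node of depth at most $n/2000$ therefore has two children.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:knap}]
After perturbation, the first $n$ items have profit-to-weight ratio at least
$18/11$, and the others have ratio at most $11/9$. The first $n$ items weigh at
most $1.1n2^b$ in total. The capacity lies in $[1.125n2^b,1.375n2^b]$, and all
items together weigh at least $1.8n2^b$. Hence every LP optimum satisfies
$w^\top x=h$ and $x_1=\dots=x_n=1$.

Theorem~\ref{thm:eq}(i), applied to all $2n$ weights, gives a cut that removes
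the entire face $w^\top x=h$. By compactness it strictly improves the root bound.
Next apply Lemma~\ref{lem:spread} to the first $n$ weights, treating the other
numbers as independent data. If the returned multiplier is vacuous,
\eqref{eq:frac} holds on the whole face. If it is spread, the first $n$ terms on
the left of~\eqref{eq:frac} already sum to at least $5$ at an LP optimum. In both
cases the optimum survives, and the root bound does not change.
\end{proof}

\end{document}
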